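# SOLVING QUADRATICALLY CONSTRAINED QUADRATIC PROGRAMS UNDER THE EXTENDED GLOBAL OPTIMALITY CONDITION WITHOUT CONIC RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Fang, Jin, Wang, and Xing showed that a KKT solution which minimizes its own Lagrangian over the feasible set is globally optimal. They recover it when a computable cone certifies this property and the Lagrangian Hessian is invertible. We ask whether the cone is needed. We consider problems with convex constraints, a bounded feasible set, and a Slater point, and assume only that such a solution with an invertible Hessian exists. If all constraint Hessians are multiples of one matrix, as for any intersection of balls and halfspaces, we find an $\varepsilon$-optimal solution in time polynomial in the input length, $\log(1/\varepsilon)$, and the logarithm of the norm of the inverse Hessian. The last quantity is polynomially bounded under the linear independence constraint qualification. With two convex quadratic constraints and bounds on the variables, the same task is NP-hard. If the constraint qualification is also assumed, there is no polynomial-time algorithm for four such constraints, or for the constraints $x_i^2\le x_i$, unless NP = RP.

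**Key words.** quadratically constrained quadratic programming, global optimality condition, solvable condition, copositivity, ellipsoid method

**AMS subject classifications.** 90C20, 90C26, 90C60

## 1. Introduction

We consider the quadratically constrained quadratic programming problem

$$
\text{(QCQP)}\qquad
\begin{aligned}
\min\ \ &F(x)=\tfrac12x^TQx+c^Tx\\
\text{s.t.}\ \ &G_i(x)=\tfrac12x^TQ_ix+c_i^Tx-b_i\le0,\quad i=1,\dots,m,
\end{aligned}
$$

with feasible set $\mathcal F\subseteq\mathbb R^n$, $n\ge2$. The matrices $Q_i$ are positive semidefinite, while $Q$ is any symmetric matrix. We put $k=\dim\operatorname{span}\{Q_1,\dots,Q_m\}$.

The problem is NP-hard already for $k=0$. The case $k=1$ contains the trust region problem with additional linear constraints. That problem is polynomially solvable when the number of linear constraints is fixed [12], when few faces meet the ball [2], when the constraints do not intersect inside the ball [7], and under eigenspace conditions that make a convex relaxation exact [10, 13].

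Lu, Fang, Jin, Wang, and Xing [15] introduced the *extended global optimality condition*, which asks that a KKT solution minimize its own Lagrangian over $\mathcal F$. It is weaker than positive semidefiniteness of the Lagrangian Hessian. To obtain an algorithm, they replace the cone of quadratic functions nonnegative on $\mathcal F$ by a computable subcone. Their method succeeds if the subcone certifies the condition, the active gradients are independent, and the Hessian is invertible. Related copositivity conditions were given by Bomze and Overton [4] and by Bomze, Jeyakumar, and Li [3]. These too rely on tractable approximations of a hard cone for computation.

A solution may be easier to find than to certify. Star-convex functions can be minimized in polynomial time (Lee and Valiant [14]; Anagnostides, Farina, Sandholm, and Zhang [1]). Variational inequalities can be solved under the Minty condition, although testing that condition is coNP-complete [1]. For $k=0$, the extended condition says that $F$ is star-convex, so these results apply. For $k\ge1$ they do not. Star-convexity is then a property of the Lagrangian at an unknown multiplier, and the optimal value is unknown as well.

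In this paper we ask whether the extended condition, with an invertible Hessian, is by itself a solvable condition. To our knowledge this question has not been studied. For bounded, strictly feasible problems, the answer is yes for $k\le1$, with any number of constraints (Theorem 4.1). It is no for $k=2$ unless P = NP (Theorem 5.3). The instances for $k=2$ have dependent active gradients. Requiring independent gradients does not restore tractability for boxes or for $k\ge4$, unless NP = RP (Theorems 5.4 and 5.5). Our positive result covers instances that no polynomially testable family of cones can cover in full, unless P = NP (Remark 2).

Section 2 states the conditions and reformulates the case $k\le1$. Section 3 develops a test for the unknown multiplier, and section 4 builds the algorithm from it. Section 5 proves the hardness results, and section 6 gives two examples.

## 2. Lagrangian function and solvable conditions

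Norms are Euclidean or spectral unless indicated, and $e$ is the vector of ones. Let $L(x,\lambda)=F(x)+\sum_i\lambda_iG_i(x)$. A *KKT pair* $(x^*,\lambda^*)$ satisfies

$$x^*\in\mathcal F,\qquad \lambda^*\ge0,\qquad \nabla_xL(x^*,\lambda^*)=0,\qquad \lambda_i^*G_i(x^*)=0\ \ \text{for all } i.$$

For such a pair, put $\nu=F(x^*)$, $H^*=Q+\sum_i\lambda_i^*Q_i$, and $q(d)=\frac12d^TH^*d$. Then

$$L(x,\lambda^*)=\nu+q(x-x^*).\tag{2.1}$$

The following conditions come from [15].

**Condition 1** (linear independence constraint qualification). The active constraints have linearly independent gradients at $x^*$.

**Condition 2** (extended global optimality condition). $q(x-x^*)\ge0$ for all $x\in\mathcal F$.

**Condition 3** (invertibility). $H^*$ is invertible.

By (2.1), Condition 2 is the requirement $D(x^*,\lambda^*)\in\mathcal D_{n+1}$ of [15]. It makes $x^*$ globally optimal because $F\ge L(\cdot,\lambda^*)$ on $\mathcal F$.

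An *admissible input* consists of rational data for QCQP, a rational $x^0$ with $G_i(x^0)<0$ for all $i$, a rational $\varepsilon>0$, and an integer $\kappa$. We require that $\|x\|\le\kappa$ on $\mathcal F$, and that some KKT pair satisfy Conditions 2 and 3 with $\|(H^*)^{-1}\|\le\kappa$. The pair is not given. To *solve* the input is to return $x\in\mathcal F$ with $F(x)\le\nu+\varepsilon$. Polynomial time refers to the binary length of the whole input.

Until section 5 we assume $k\le1$. If $k=0$, we add a redundant ball constraint. After positive rescaling, each $Q_i$ is either $0$ or a fixed nonzero $R\succeq0$. We use the familiar lifting of ball constraints by one variable (see [6]). For $z=(x,s)$, define

$$\rho(x)=\tfrac12x^TRx,\qquad g(z)=s-\rho(x),\qquad
\sigma_i(z)=\begin{cases}b_i-c_i^Tx-s,&Q_i=R,\\ b_i-c_i^Tx,&Q_i=0.\end{cases}$$

The set $K=\{z: g(z)\ge0,\ \sigma_i(z)\ge0\ \forall i\}$ is compact and convex, and it projects onto $\mathcal F$. Put

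$$L_t(z)=F(x)-t\,g(z),\qquad z^*=(x^*,\rho(x^*)),\qquad t^*=\sum_{i:\,Q_i=R}\lambda_i^*,\qquad \sigma=\sum_i\lambda_i^*\sigma_i .$$

Then (2.1) becomes

$$L_{t^*}(z)=\nu+\sigma(z)+q(x-x^*).\tag{2.2}$$

The last two terms are nonnegative on $K$, and $\sigma$ is affine. Also $\sigma(z^*)=g(z^*)=0$, so $L_t(z^*)=\nu$ for every $t$. For $p\in\mathbb R^n$ we shall use the affine function

$$\ell_p(z)=g(z)+\rho(x-p),\qquad\text{which satisfies}\quad \ell_p\ge g,\quad \ell_p(z^*)=\rho(x^*-p).\tag{2.3}$$

From $x^0$ we obtain a rational interior point $z^0=(x^0,s^0)$ of $K$. By (2.2), $t^*g(z^0)\le F(x^0)-\nu$. Hence we can compute an integer $\Gamma$ of polynomial length with the following properties:

- $\Gamma$ bounds $t^*$, $\kappa$, $\|Q\|$, $\|R\|$, $\|c\|$, and $\max_{\mathcal F}\rho$;
- $K\subseteq[-\Gamma,\Gamma]^{n+1}$;
- $K$ contains the ball $B$ with center $z^0$ and radius $1/\Gamma$.

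The symbol $\lesssim$ hides a factor bounded by a fixed polynomial in $n$ and $\Gamma$.

## 3. A test for the multiplier

Fix a rational $\theta\in(0,1)$, to be chosen in section 4, and let

$$\alpha=\frac1{4n},\qquad \eta=\theta^2,\qquad \delta=\alpha^2\eta^2 .$$

Running times in this section may also depend polynomially on the length of $\theta$.

We use the central-cut ellipsoid method [9, Theorem 3.2.1] in the following form. Given $\Gamma$ and $r>0$, it makes polynomially many rational queries $z$, each of polynomial length. If each query is answered by a nonzero vector $a$, then the part of the cube $[-\Gamma,\Gamma]^{n+1}$ lying in all the halfspaces $\{u:a^T(u-z)\le0\}$ contains no ball of radius $r$.

The first lemma solves an expected variational inequality, following Papadimitriou and Roughgarden [17] and Zhang et al. [20]. We add a line search to keep all points in a prescribed sublevel set.

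**Lemma 3.1.** *Given a rational quadratic function $f$ and a rational $y\in K$, one can compute in polynomial time points $z^1,\dots,z^J\in K$ and weights $\pi_j\ge0$ summing to one such that $f(z^j)\le f(y)$ for all $j$ and*

$$\sum_j\pi_j\nabla f(z^j)^T(u-z^j)\ge-\delta\qquad\text{for all }u\in K.\tag{3.1}$$

*Proof.* Compute $\Lambda$ with $|\nabla f(z)^T(u-z)|\le\Lambda$ for all $u,z$ in the cube. Put $\vartheta=\delta/(\Lambda+\delta)$, and run the ellipsoid method with $r=\vartheta/\Gamma$.

A query outside $K$ is answered by the negative gradient of a violated constraint $g\ge0$ or $\sigma_i\ge0$. These answers cut out of the cube a polytope $K'\supseteq K$.

For a query $z\in K$, let $z^j$ minimize $f$ on the segment $[y,z]$, and put $\varphi_j(u)=\nabla f(z^j)^T(u-z^j)$. Then $f(z^j)\le f(y)$ and $\varphi_j(z)\ge0$. If $\nabla f(z^j)=0$, return this point alone. Otherwise answer with $\nabla f(z^j)$. The resulting halfspace contains $\{\varphi_j\le0\}$.

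Suppose some $u\in K'$ had $\varphi_j(u)<-\delta$ for all $j$. The ball $(1-\vartheta)u+\vartheta B$ lies in $K'$, and on it $\varphi_j\le-(1-\vartheta)\delta+\vartheta\Lambda=0$. It has radius $r$, a contradiction. Thus $\min_{K'}\max_j\varphi_j\ge-\delta$, and linear programming duality supplies the weights. □

Apply Lemma 3.1 with $y=z^0$, and let $\operatorname{Min}(f)$ be a returned point with the least value of $f$. The next lemma is the star-convexity argument of [1, 14].

**Lemma 3.2.** *If the Hessian of $f$ is a nonnegative multiple of that of $L_t$ for some $t\ge t^*$, then $f(\operatorname{Min}(f))\le f(z^*)+\delta$.*

*Proof.* The form $q+(t-t^*)\rho$ is nonnegative on $\mathcal F-x^*$. Hence $f(z^*)\ge f(z^j)+\nabla f(z^j)^T(z^*-z^j)$ for each $j$. Average these inequalities and use (3.1). □

**Lemma 3.3.** *Given rational $p$ and $\gamma>0$, one can compute in polynomial time at most $2n$ points $p'$ such that every $x$ with $\rho(x-p)\le\gamma$ satisfies $\rho(x-p')\le(1-3\alpha)\gamma$ for one of them.*

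*Proof.* Use the semi-inner product with $\langle d,d\rangle=|d|^2=\rho(d)$. Compute a rational orthogonal basis $\{v_j\}$ modulo $\ker R$, scaled so that $\gamma/(4n)\le|v_j|^2\le\gamma/n$. Take the points $p\pm v_j$.

Let $d=x-p$. Some $v=\pm v_j$ satisfies $\langle d,v\rangle\ge|d||v|/\sqrt n$. Write $|d|=\mu\sqrt\gamma$ and $|v|=\beta\sqrt{\gamma/n}$, where $\mu\in[0,1]$ and $\beta\in[\frac12,1]$. By convexity in $\mu$,

$$\frac{|d-v|^2}{\gamma}\le\mu^2-\frac{2\mu\beta}{n}+\frac{\beta^2}{n}\le\max\Big\{\frac1n,\ 1-\frac3{4n}\Big\}=1-3\alpha.\qquad\square$$

We now come to the key step. Suppose we know an upper bound $\tau$ on $t^*$ and a $\rho$-ball containing $x^*$. At a trial multiplier $t$, we can either lower the bound or produce a smaller ball that is valid if $t$ exceeds $t^*$ by at least $\eta$.

**Lemma 3.4.** *There is a polynomial-time test that takes rational $p,\gamma,t,\tau$ with $\gamma\ge\eta$ and $\tau-t\ge\eta/2$, and ends in one of two ways.*

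(i) *It passes. In this case, if $t^*\le\tau$ and $\rho(x^*-p)\le\gamma$, then $t^*\le\tau-\alpha(\tau-t)$.*

(ii) *It returns a point $p^+$, whose length is polynomially bounded independently of $p,\gamma,t,\tau$. In this case, if $t^*\le t-\eta$, then $\rho(x^*-p^+)\le(1-\alpha)\gamma$.*

*Proof.* For each $p'$ of Lemma 3.3, compute $\operatorname{Min}(L_\tau+(\tau-t)\ell_{p'})$. Let $y$ be the result with the least value of $L_t$. Apply Lemma 3.1 to $L_t$ and $y$, obtaining points $z^j=(x^j,s^j)$ and weights $\pi_j$. The test passes if $g(z^j)\ge(1-2\alpha)\gamma$ for some $j$.

Suppose it passes, and that the hypotheses in (i) hold. By (2.3), each function $L_\tau+(\tau-t)\ell_{p'}$ majorizes $L_t$. One of them has value at most $\nu+(\tau-t)(1-3\alpha)\gamma$ at $z^*$. Since $\delta\le2\alpha^2(\tau-t)\gamma$, Lemma 3.2 gives

$$L_t(z^j)\le L_t(y)\le\nu+(\tau-t)(1-\alpha)(1-2\alpha)\gamma .$$

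If $t^*\le t$, there is nothing to prove. Otherwise (2.2) gives

$$L_t(z^j)=L_{t^*}(z^j)+(t^*-t)g(z^j)\ge\nu+(t^*-t)(1-2\alpha)\gamma .$$

Hence $t^*-t\le(1-\alpha)(\tau-t)$, which is (i).

Suppose the test does not pass, and put $\bar x=\sum_j\pi_jx^j$. For $z\in K$, (2.2) and $g(z^*)=0$ give

$$\nabla L_{t^*}(z)^T(z^*-z)=-\sigma(z)-2q(x-x^*)\le0,\qquad \nabla g(z)^T(z^*-z)=\rho(x^*-x)-g(z).$$

Since $L_t=L_{t^*}-(t-t^*)g$, inequality (3.1) at $u=z^*$ implies

$$-\delta\le(t-t^*)\sum_j\pi_j\big(g(z^j)-\rho(x^*-x^j)\big).$$

If $t-t^*\ge\eta$, convexity of $\rho$ yields $\rho(x^*-\bar x)\le(1-2\alpha)\gamma+\alpha^2\eta$. Round $\bar x$ to a point $p^+$ of a fixed dyadic grid, fine enough that $\rho(x-\cdot)$ changes by at most $\alpha\eta/2$ whenever $\|x\|\le\kappa$. Since $\eta\le\gamma$, (ii) follows. □

Invertibility is used only in the next lemma. It replaces the formula for $x^*$ in [15], which requires all the multipliers.

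**Lemma 3.5.** *Given a rational $\tau$, one can compute in polynomial time a point $x\in\mathcal F$ such that $F(x)-\nu\lesssim\theta$ whenever $\tau-2\eta\le t^*\le\tau$.*

*Proof.* Let $\Phi(z)=\theta z^0+(1-\theta)z$, and take $y=(x,s)=\Phi(\operatorname{Min}(L_\tau\circ\Phi))$. Lemma 3.2 gives $L_\tau(y)\le L_\tau(\Phi(z^*))+\delta$. As $0\le g\le\Gamma$ on $K$, it follows that

$$L_{t^*}(y)\le L_{t^*}(\Phi(z^*))+\delta+2\eta\Gamma .$$

Moreover $\sigma(y)\ge\theta\sigma(z^0)=\sigma(\Phi(z^*))$. With $d=x-x^*$, (2.2) therefore gives

$$q(d)\le\theta^2q(x^0-x^*)+\delta+2\eta\Gamma\lesssim\theta^2 .$$

The set $K$ contains the ball of radius $r=\theta/\Gamma$ about $y$. Condition 2 thus gives $q(d+rv)\ge0$ for every unit vector $v$. Taking $v$ opposite to $H^*d$, we obtain

$$r\|H^*d\|\le q(d)+\tfrac12r^2\|H^*\|\lesssim\theta^2 .$$

So $\|H^*d\|\lesssim\theta$. Hence $\|d\|\lesssim\theta$ and $F(x)-\nu\lesssim\theta$. □

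## 4. Proposed algorithm

The algorithm shrinks a ball around $x^*$, in the spirit of geometric descent [5]. It cannot tell when it has located $t^*$, so it records a candidate in every round.

**Algorithm 1.**

*Step 1.* Set $p=0$ and $\gamma=\tau=\Gamma$.

*Step 2.* Set $a=0$ and $p^+=p$. While $\tau-a>\eta$, put $t=(a+\tau)/2$ and apply Lemma 3.4. If the test passes, replace $\tau$ by $\tau-\alpha(\tau-t)$. Otherwise set $a=t$ and let $p^+$ be the returned point.

*Step 3.* Record the point given by Lemma 3.5 for $\tau$.

*Step 4.* Set $p=p^+$ and replace $\gamma$ by $(1-\alpha)\gamma$. If $\gamma\ge\eta$, go to Step 2.

*Step 5.* Record the $x$-part of $\operatorname{Min}(L_\tau+\tau\ell_p)$. Return the recorded point with the least value of $F$.

**Theorem 4.1.** *Algorithm 1, with $\theta$ equal to $\min\{\varepsilon,1\}$ divided by a suitable fixed polynomial in $n$ and $\Gamma$, solves every admissible input with $k\le1$ in polynomial time.*

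*Proof.* Each test multiplies $\tau-a$ by at most $1-\alpha/2$. There are therefore $O(n\log(\Gamma/\eta))$ tests per round and $O(n\log(\Gamma/\eta))$ rounds. The lengths of $a,\tau,\gamma$ grow by $O(\log n)$ bits per update, and $p$ lies on a fixed grid. So the running time is polynomial. All recorded points are feasible, and it suffices to show that one of them satisfies $F(x)-\nu\lesssim\theta$.

Consider the assertions

$$t^*\le\tau,\qquad \rho(x^*-p)\le\gamma.\tag{4.1}$$

They hold initially. If they hold at the start of a round, Lemma 3.4(i) preserves them throughout Step 2. At the end of that step there are two cases.

If $t^*\ge\tau-2\eta$, then Step 3 records a point with the required property, and later rounds do not matter.

Otherwise $0\le t^*<\tau-2\eta\le a-\eta$. In particular $a>0$, so $p^+$ was returned by the test at $t=a$. Lemma 3.4(ii) shows that (4.1) holds after Step 4.

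If the first case never occurs, (4.1) holds in Step 5 with $\gamma<\eta$. The function $L_\tau+\tau\ell_p$ majorizes $F$, and its value at $z^*$ is at most $\nu+\Gamma\eta$. By Lemma 3.2, the last recorded point satisfies $F(x)\le\nu+\Gamma\eta+\delta$. □

Theorem 4.1 does not use Condition 1. When that condition holds, as in [15], the bound on the inverse Hessian need not be supplied.

**Proposition 4.2.** *If $k\le1$ and a KKT pair satisfies Conditions 1–3, then $\log\|(H^*)^{-1}\|$ is bounded above by a fixed polynomial in the length of the data of QCQP.*

*Proof.* We have $H^*=Q+t^*R$, so we may assume $t^*>0$. It suffices to show that $t^*$ is a root of a nonzero integer polynomial of degree $O(n)$ whose coefficients have polynomial length. The standard root bound and Liouville's inequality then bound $t^*$ from above and $|\det H^*|$ from below, and Cramer's rule finishes the proof.

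Let $\mathcal A$ be the affine space on which $\sigma_i=0$ for all constraints active at $x^*$. If $\nabla g(z^*)=\sum_i\mu_i\nabla\sigma_i$ over the active indices, the last coordinate gives $\sum_{Q_i=R}\mu_i=-1$. Then $\sum_i\mu_i\nabla G_i(x^*)=0$, contrary to Condition 1. So $g$ has a nonzero gradient along $\mathcal A$ at $z^*$.

The directions of $\mathcal A$ in which $g$ increases are feasible, and they form an open halfspace. Thus $q\ge0$ on all directions of $\mathcal A$. By (2.2), $L_{t^*}$ is convex on $\mathcal A$ and stationary at $z^*$.

In rational coordinates on $\mathcal A$, write the Hessian of $L_t$ as $\tilde Q+t\tilde R$. Along each vector of a rational basis of $\ker\tilde Q\cap\ker\tilde R$, the functions $F$ and $g$ have constant rational slopes. If one such slope of $g$ is nonzero, $t^*$ is a ratio of two slopes. Otherwise all the slopes vanish, and we factor out the common kernel.

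Now $\tilde Q+t\tilde R\succ0$ for $t>t^*$, so its determinant is a nonzero polynomial in $t$. If $t^*$ is a root, we are done. If not, the stationary point $z(t)$ of $L_t$ is a rational function of $t$ near $t^*$. The function $g(z(t))$ vanishes at $t^*$ with derivative $\nabla g^T(\tilde Q+t^*\tilde R)^{-1}\nabla g>0$. Its numerator is the required polynomial. □

## 5. Hardness for several constraint Hessians

Fix a 3-CNF formula in variables $\xi_1,\dots,\xi_N$, with $N\ge4$. A *pattern* $\omega$ assigns values to at most four of these variables. Introduce a coordinate $x_\omega$ for each pattern, and let $n$ be their number. Let $Ax=h$ be the Sherali–Adams system [18]

$$x_\emptyset=1,\qquad x_\omega=x_{\omega,j0}+x_{\omega,j1},\qquad x_\omega=0\ \text{ if $\omega$ falsifies a clause}.$$

The middle equation is imposed whenever $\omega$ assigns at most three variables and leaves $\xi_j$ free; $(\omega,ja)$ extends $\omega$ by $\xi_j=a$. Put $P=\{x\in[0,1]^n:Ax=h\}$. The 0-1 points of $P$ encode exactly the satisfying assignments.

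For a polynomial $f(\xi)$ of degree at most four, define $E_x[f]$ as follows. Reduce $f$ by $\xi_j^2=\xi_j$, and replace each nonconstant monomial by the coordinate of the pattern that sets its variables to one. Then $E_x[f]$ is affine in $x$ and linear in $f$. For $x\in P$, its restriction to functions of any four variables is an expectation, taken over patterns that falsify no clause.

Let $\xi^*$ be a satisfying assignment, encoded by $x^*$, and write $d=x-x^*$. Define

$$S(x)=\sum_\omega x_\omega(1-x_\omega),\qquad u(\xi)=1+\sum_{j=1}^N4^j\xi_j,\qquad t=u(\xi^*),\qquad \phi=(u-t)^2 .$$

The integer $t$ is odd and at most $T=4^{N+1}$. Let $\zeta_i$ be the indicator of $\xi_i\ne\xi_i^*$.

**Lemma 5.1.** *Let $x\in P$.*

(a) *$E_x[\phi]\ge\|d\|_\infty/4$. Also $E_x[\phi\xi_j]\ge0$ and $E_x[\phi(1-\xi_j)]\ge0$ for all $j$.*

(b) *If $\xi^*$ is the only satisfying assignment, there are $i\ne j$ with*

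$$E_x[\phi\xi_j]\,E_x[\phi(1-\xi_j)]\ \ge\ E_x[\zeta_i\xi_j]\,E_x[\zeta_i(1-\xi_j)]\ \ge\ \|d\|_\infty^2/72 .$$

*Proof.* Choose $i$ maximizing $\Delta=E_x[\zeta_i]$. A union bound gives $\|d\|_\infty\le4\Delta$. Since $u-t=\sum_j\pm4^j\zeta_j$, we have

$$\phi=\sum_j\Big(16^j-2\sum_{l<j}4^{l+j}\Big)\zeta_j+2\sum_{l<j}4^{l+j}\zeta_j(1\pm\zeta_l).$$

Each coefficient in the first sum is at least $16^j/3>1$. Thus $\phi-\zeta_i$ is a sum of nonnegative functions of at most two variables each. This proves (a) and the first inequality in (b).

For the second inequality, assume $\Delta>0$ and put $\pi_j=E_x[\zeta_i\xi_j]/\Delta$. Suppose no $\pi_j$ lies in $[\frac13,\frac23]$, and round $\pi$ to an assignment $\xi'$. Conditionally on $\zeta_i=1$, the variables of any clause all agree with $\xi'$ with positive probability. Hence $\xi'$ satisfies the formula. But $\xi_i'\ne\xi_i^*$, a contradiction. So $\pi_j(1-\pi_j)\ge2/9$ for some $j$, and necessarily $j\ne i$. □

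**Lemma 5.2.** *One can compute from the formula an integer $\chi$ of polynomial length such that the following hold for all $x\in[0,1]^n$.*

(a) *A linear form $f$ that is nonnegative on $P-x^*$ satisfies $f(d)\ge-\chi\|f\|\,\|Ad\|$.*

(b) *A quadratic form $f$ that is at least $\|\cdot\|^2$ on $P-x^*$ satisfies $f(d)\ge-\chi^2(\|f\|^2+\|f\|)\|Ad\|^2$.*

*Proof.* The cone generated by $P-x^*$ is defined by $Ad=0$ and sign constraints, and $d$ satisfies the sign constraints. Hoffman's bound [11] gives $d'$ in this cone with $\|d-d'\|\le\chi\|Ad\|$. The constant $\chi$ can be bounded through the subdeterminants of $A$, independently of the signs. This proves (a). For (b), use

$$f(d)\ge\|d'\|^2-2\|f\|\,\|d'\|\,\|d-d'\|-\|f\|\,\|d-d'\|^2$$

and minimize over $\|d'\|$. □

In the constructions below, all constants are integers of polynomial length, computed from the formula without knowing $\xi^*$. In each case $H^*$ is an integer matrix with known bounds on its entries. Once it is shown to be invertible, Cramer's rule supplies $\kappa$. We take $\varepsilon=1/16$ throughout.

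**Theorem 5.3.** *Solving admissible inputs is NP-hard when the constraints consist of two strictly convex quadratic inequalities and bounds on the variables.*

*Proof.* Use variables $x,y\in[0,1]^n$, and put $V=S(x)-\|y\|^2$ and

$$U_0=y^Tx+4(e^Ty)\big(E_x[u^2]+T^2\big),\qquad U_1=-8(e^Ty)E_x[u].$$

Consider the problem

$$
\begin{aligned}
\min\ \ &F=U_0+(CT+1)V+M\|Ax-h\|^2+M\|y\|^2\\
\text{s.t.}\ \ &G_1=U_1-CV\le0,\qquad G_2=-V\le0 .
\end{aligned}
$$

For large $C$, both constraints are strictly convex and $(e/2,e/4)$ is strictly feasible.

Suppose the formula has a satisfying assignment $\xi^*$. At $(x^*,0)$ the functions $F,G_1,G_2$ vanish. Take the multipliers $\lambda_1=t$ and $\lambda_2=C(T-t)+1$. Take $x_\omega^*+4T^2-4t^2$ for the bound $y_\omega\ge0$, and zero for the other bounds. The Lagrangian becomes

$$L=\sum_\omega y_\omega\big(d_\omega+4E_x[\phi]\big)+M\|Ad\|^2+M\|y\|^2 .$$

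Since $E_{x^*}[\phi]=0$, this is a quadratic form in $(d,y)$. So we have a KKT pair.

Each linear form $d_\omega+4E_x[\phi]$ is nonnegative on $P-x^*$ by Lemma 5.1(a). By Lemma 5.2(a), a large $M$ gives $L\ge\|Ad\|^2+\|y\|^2$ on the box. This proves Condition 2. Modulo two, $H^*$ equals $\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, which proves Condition 3.

Every feasible point satisfies $F\ge L+V\ge\|Ax-h\|^2+S(x)$. If $F\le1/16$, the nearest 0-1 vector $\hat x$ has $\|x-\hat x\|_1\le1/8$, so $\|A\hat x-h\|_\infty\le3/8$. By integrality $A\hat x=h$, and $\hat x$ encodes a satisfying assignment. Running a solver for its allotted time and checking $\hat x$ therefore decides satisfiability. □

These instances violate Condition 1. We next show that hardness persists under much stronger regularity. Call a KKT pair *regular* if it satisfies Conditions 1–3, all active constraints have positive multipliers, and $q(v)\ge\|v\|^2$ for every difference $v$ between a feasible point and the KKT point.

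By Valiant and Vazirani [19], a polynomial-time algorithm that finds the satisfying assignment of every uniquely satisfiable 3-CNF formula implies NP = RP. Assume from now on that $\xi^*$ is unique. If $x^*$ is the $x$-part of a regular pair, any $\frac1{16}$-optimal solution has $\|d\|\le\frac14$ and reveals $\xi^*$. It therefore suffices to construct such pairs.

The first result concerns boxes written as in Example 1 of [15].

**Theorem 5.4.** *Unless NP = RP, no polynomial-time algorithm solves all admissible inputs that have constraints $x_\omega^2-x_\omega\le0$ and possess a regular KKT pair.*

*Proof.* Let $r_{ija}(x)=x_{ia,j0}+x_{ia,j1}-x_{ia}$, which is a residual of $Ax=h$. In the manner of Fletcher's multiplier functions [8], put

$$Y(x)=\sum_{i\ne j}\ \sum_{a\in\{0,1\}}x_{i(1-a)}\,r_{ija}(x),\qquad F=CS-\beta Y+e^Tx+M\|Ax-h\|^2 .$$

Here $\beta=108n$, $C=\beta N+2$, and $M$ is large and even.

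Let $a_i=1-\xi_i^*$ and $\psi(v)=v-v^2$. Define integers $\mu_\omega$, with $|\mu_\omega|\le N$, by

$$Z=\sum_{i\ne j}\big[\psi(x_{ia_i,j0})+\psi(x_{ia_i,j1})-\psi(x_{ia_i})\big]=\sum_\omega\mu_\omega\psi(x_\omega).$$

All coordinates occurring in $Z$ vanish at $x^*$. Also $x^*_{i(1-a)}=1$ exactly when $a=a_i$. Hence $Z$ and $Y$ both vanish at $x^*$ and have the same linear part $\sum_{i\ne j}r_{ija_i}$ there. So $Z-Y$ is a quadratic form in $d$. On $P$ we have $Y=0$, and Lemma 5.1(b) gives

$$Z-Y=2\sum_{i\ne j}x_{ia_i,j0}\,x_{ia_i,j1}\ge\|d\|^2/(36n).$$

Take $\lambda_\omega=C-\beta\mu_\omega+1-2x_\omega^*>0$. Then

$$L=F(x^*)+\beta(Z-Y)+\sum_\omega(1-2x^*_\omega)d_\omega^2+M\|Ad\|^2 ,$$

so $(x^*,\lambda)$ is a KKT pair. The two middle terms sum to at least $2\|d\|^2$ on $P$. By Lemma 5.2(b), a large $M$ gives $L-F(x^*)\ge\|d\|^2$ on the cube. The matrix $H^*/2$ equals $I$ modulo two, so it is invertible. Condition 1 is immediate, and $e/2$ is strictly feasible. □

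**Theorem 5.5.** *Unless NP = RP, no polynomial-time algorithm solves all admissible inputs that possess a regular KKT pair and whose constraints consist of four strictly convex quadratic inequalities and bounds on variables.*

*Proof.* Define quadratic functions $W_0,\dots,W_4$ of $x$ by the following identity in an indeterminate $v$:

$$\sum_{i=0}^4v^iW_i(x)=\sum_{j=1}^NE_x[(u-v)^2\xi_j]\;E_x[(u-v)^2(1-\xi_j)].$$

At $x^*$ the right side vanishes for every $v$, so $W_i(x^*)=0$ for all $i$. The leading coefficient $W_4=\sum_jE_x[\xi_j](1-E_x[\xi_j])$ is concave.

Put $w=\sum_it^iW_i$. At $v=t$ both factors of each product vanish at $x^*$, so $w$ is a quadratic form in $d$. Lemma 5.1 gives $w\ge\|d\|^2/(72n)$ on $P$.

Let $\beta=72n(T^4+3)$ and $V=\beta W_4+S$, which is strictly concave. For $x\in[0,1]^n$ and $y\in\mathbb R^4$, impose

$$G_i=\beta W_i-CV+4y_i+4\|y\|^2\le0\quad(i=1,2,3),\qquad G_4=-V+4y_4+4\|y\|^2\le0 .$$

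For large $C$, these constraints are strictly convex and $(e/2,0)$ is strictly feasible. Put $C'=3CT^3+T^4+1$, and define the affine functions

$$\Lambda_i(x)=E_x[u^i]\quad(i=1,2,3),\qquad \Lambda_4(x)=C'-C\,E_x[u+u^2+u^3]-E_x[u^4].$$

The objective is

$$F=\beta W_0+C'V+M\|Ax-h\|^2-4\sum_{i=1}^4y_i\Lambda_i(x)+M'\|y\|^2,$$

with $M$ even and $M'$ odd.

At $(x^*,0)$, the four quadratic constraints and one bound on each $x_\omega$ are active. Their gradients are independent, since only $G_i$ has a nonzero derivative in $y_i$. Give $G_i$ the multiplier $\lambda_i=\Lambda_i(x^*)>0$, and give each active bound the multiplier $t^4$.

In $F+\sum_i\lambda_iG_i$, the terms involving $W_i$ and $V$ add up to $\beta w+t^4S$. The bound terms cancel the linear part of $t^4S$ at $x^*$. Thus

$$L=\beta w-t^4\|d\|^2+M\|Ad\|^2-4\sum_iy_i\big(\Lambda_i(x)-\lambda_i\big)+\Big(M'+4\sum_i\lambda_i\Big)\|y\|^2 .$$

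This is a quadratic form in $(d,y)$, so we have a KKT pair.

By Lemma 5.2(b), a large $M$ makes the first three terms sum to at least $2\|d\|^2$ on the cube. A large $M'$ then gives $L\ge\|d\|^2+\|y\|^2$. Since $t$ is odd, $H^*/2$ equals $I$ modulo two. The pair is therefore regular. □

**Remark 1.** If the box in Theorem 5.4 is written with linear inequalities, then $k=0$ and Theorem 4.1 applies. There is no conflict. The linear description imposes Condition 2 on $Q$, whereas the quadratic description imposes it only on $Q+2\operatorname{Diag}(\lambda^*)$.

## 6. Examples

The first example lies within the scope of Theorem 4.1, but outside that of the conic method used in the examples of [15] and that of the Minty condition.

**Example 1.** Let $\Pi$ be the adjacency matrix of the 5-cycle, and let $B_0=ee^T-2\Pi$ be the Horn matrix. It is copositive, and its eigenvalues are $1$ and $1\pm\sqrt5$. Consider

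$$
\begin{aligned}
\min\ \ &(x_0-1)^2+x^TB_0x-2(x_0^2+\|x\|^2-1)\\
\text{s.t.}\ \ &x_0^2+\|x\|^2\le1,\quad x_0\ge0,\quad x\in\mathbb R^5_+ .
\end{aligned}
$$

At $(1,0)$, with multiplier $2$ on the ball and zero elsewhere, the Lagrangian is $(x_0-1)^2+x^TB_0x$. Conditions 1–3 hold, and $(1,0)$ is the unique minimizer, with value zero.

Now take the sum of the positive semidefinite and nonnegative cones, as in [15]. The doubly nonnegative matrix

$$\begin{bmatrix}1&5/6\\5/6&25/36\end{bmatrix}\oplus\frac{11}{180}\Big(I+\frac35\Pi\Big)$$

is feasible for the corresponding relaxation and has value $-1/30$. The conic method therefore returns only a strict lower bound.

The Minty condition also fails. A Minty solution of a gradient field is a global minimizer, so it could only be $(1,0)$. At the feasible point $x_0=0$, $x=(1,1,0,0,0)^T/\sqrt2$, however, the objective has derivative $2>0$ in the direction toward $(1,0)$.

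**Remark 2.** A better cone cannot remove this difference in general. For an invertible symmetric $B_1$, minimize $x^TB_1x$ over the nonnegative part of the unit ball. Conditions 1–3 hold at the origin exactly when $B_1$ is copositive. Testing copositivity is coNP-hard [16], and adding a sufficiently small positive multiple of $I$ reduces it to the invertible case. Hence, unless P = NP, no family of subcones of $\mathcal D_{n+1}$ with a polynomial-time membership test certifies all pairs covered by Theorem 4.1. Accordingly, Algorithm 1 does not verify Condition 2.

The second example shows that Condition 3 cannot be dropped from Theorem 4.1.

**Example 2.** In the notation of section 5, minimize $S(x)+\|Ax-h\|^2$ over $x\in[0,1]^n$ subject to the ball constraint $-S(x)\le0$. Here $k=1$. If the formula is satisfiable, the multiplier $1$ gives the Lagrangian $\|Ad\|^2$, whose Hessian is positive semidefinite but singular. Thus Condition 2 holds. Yet, as in the proof of Theorem 5.3, every $\frac1{16}$-optimal solution rounds to a satisfying assignment.

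## 7. Conclusion

For bounded, strictly feasible QCQP with convex constraints, we have studied the extended global optimality condition with an invertible Hessian as a solvable condition in its own right. When the constraint Hessians span at most one dimension, it leads to a polynomial-time algorithm that uses no conic certificate. With two dimensions, the problem on admissible inputs is NP-hard, so this threshold is sharp.

If the linear independence constraint qualification is also assumed, our classification is incomplete. The problem is polynomial for $k\le1$ and, unless NP = RP, not polynomial for $k\ge4$. We leave $k=2$ and $k=3$ open under that additional assumption.
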